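# A Sharp Cube-Root Bound for the Long-Step Barrier Method on Stieltjes Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a quadratic function of $n$ nonnegative variables whose Hessian is a Stieltjes matrix, that is, positive definite with nonpositive off-diagonal entries. We analyse the classical long-step logarithmic barrier method, with steps no longer than the Newton step and one full step at the end of each recentering. When the barrier parameter is reduced by a fixed factor, the known bound for recentering is $O(n)$ Newton steps. We prove that $O(n^{1/3}\ln^{2/3}n)$ steps suffice on this class, and $O(n^{1/3})$ with the usual fraction-to-the-boundary rule. Conversely, we give problems in the class on which each of $\Omega(n^{2/3})$ successive reductions needs $\Omega(n^{1/3})$ steps, for every choice of positive step lengths. Thus on these problems long steps provably beat the $\sqrt n$ rate of short steps, and the exponent $1/3$ is exact.

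**Key Words.** Convex quadratic programming, Logarithmic barrier function, Long-step method, M-matrix, Lower bound.

**1. Introduction.** The logarithmic barrier method [9] alternates between multiplying the barrier parameter by $1-\theta$ and taking Newton steps back to the central path. Polynomial bounds for large reductions were obtained for linear programming by Gonzaga [10] and Den Hertog *et al.* [7], and for convex quadratic programming (QP) by Anstreicher *et al.* [2]. The bound in [2] on the number of steps after one reduction is of order

$$B:=1+\frac{\theta^2n}{1-\theta}. \tag{1}$$

Halving the duality gap therefore costs $O(\sqrt n)$ steps if $\theta=1/\sqrt n$, and $O(n)$ steps if $\theta$ is fixed. Computational experience ranks these two choices in the opposite order.

This discrepancy has been narrowed by changing the method. Peng *et al.* [13] replaced $n$ by $\sqrt n\ln n$ using other barrier functions, and Ai and Zhang [1] reached $\sqrt n$ with a modified primal–dual direction. These bounds do not improve on that of short steps.

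Exponents below $1/2$ are known for special problems. Sonnevend *et al.* [14] obtained them for certain linear programs. Vladu [16] proved the exponent $1/3$ for QP over the nonnegative orthant with a Stieltjes Hessian, a class that contains discrete obstacle problems and flow diffusion problems on graphs. Both results concern predictor–corrector methods that stay close to the path. Lower bounds have been given for linear programming, with exponent $1/3$ for primal–dual methods by Todd and Ye [15], and through redundant constraints by Deza *et al.* [8]. Stieltjes problems can also be solved by pivoting [4] and, for graph Laplacians, by combinatorial preconditioning [5]. Our subject is the barrier method itself.

In this paper we show that for Stieltjes problems the worst-case cost of a reduction is governed by the *cube root* of (1). We use the method of [2], with step lengths at most one and with a full Newton step at the end of each recentering. For every $\theta$ it needs $O(B^{1/3}\ln^{2/3}2B)$ steps, and also $O(n\ln 2B)$ steps, per reduction. For fixed $\theta$, a fixed fraction-to-the-boundary rule removes the logarithm. We know of no earlier $o(n)$ bound for this method on this class with fixed $\theta$. We also construct examples needing $\Omega(\min\{n,B^{1/3}\})$ steps, and show that the bound of [16] is sharp for the method given there.

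Our potential function is an energy of the kind used by Christiano *et al.* [6], Mądry [11] and Vladu [16]. The main difference with [16] is that our iterates are far from the path, and their coordinates move in both directions. The new observation is that a coordinate which has started to increase keeps increasing until the recentering ends. We measure energy only on the remaining coordinates, and treat the increasing phase with a second potential.

Section 2 collects properties of the centers, and Section 3 studies Newton steps far from a center. The algorithm is stated in Section 4 and analysed in Section 5. Section 6 contains the lower bounds, and Section 7 some remarks.

NOTATION. The vector of ones is $e$, and $X=\operatorname{diag}(x)$. Products, quotients, powers and inequalities of vectors are componentwise. We write $w_+=\max(w,0)$ and $w_-=\max(-w,0)$. The Euclidean norm is $\|w\|$, and $\|w\|_Q^2=w^TQw$. Implied constants are absolute, except that they may depend on parameters called fixed. We often use Hölder's inequality for positive numbers in the form

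$$N^3\le\Big(\sum_{i=1}^Na_i\Big)^2\sum_{i=1}^Na_i^{-2}. \tag{2}$$

**2. Properties of the Centers.** Let $n\ge2$. Our problem is

$$\text{(QP)}\qquad \min\{q(x)=c^Tx+\tfrac12x^TQx:\ x\ge0\},$$

where $c$ is arbitrary and $Q$ is symmetric positive definite with $Q_{ij}\le0$ for $i\ne j$. Such matrices have two standard properties.

*Property 1.* If $D\ge0$ is diagonal, every principal submatrix of $Q+D$ has a nonnegative inverse [3, Chapter 6].

*Property 2.* $\|w_+\|_Q\le\|w\|_Q$ for every $w$, because $w_+^TQw_-\le0$.

The barrier function, its gradient and its Hessian are

$$f(x,\mu)=\frac{q(x)}\mu-\sum_j\ln x_j,\qquad g=\frac{Qx+c}\mu-\frac1x,\qquad H=\frac Q\mu+X^{-2}.$$

The unique minimizer $x(\mu)$ is the *center*. The Newton direction is $d=-H^{-1}g$, and $p=d/x$ is its scaled form. The three proximity measures of [2] are $\|p\|$, $\lambda:=\|d\|_H$ and $\delta:=\|Xg\|$. Since $H\succeq X^{-2}$, they satisfy $\|p\|\le\lambda\le\delta$.

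In arguments involving a single value of $\mu$, we divide $Q$ and $c$ by it. Then $\mu=1$, and we write $f(x)$ for the barrier function and $x^*$ for the center. The first lemma belongs to the classical theory of monotone Newton iterations [12, Section 13.3].

LEMMA 1. *For every $x>0$ we have $x+d\le x^*$. If $g\le0$, then $d\ge0$ and $x\le x^*$. The center $x(\mu)$ is nondecreasing in $\mu$.*

PROOF. The gradient vanishes at $x^*$, so $g=Q(x-x^*)+1/x^*-1/x$. Hence

$$H(x^*-x-d)=\frac{(x^*-x)^2}{x^2x^*}\ge0. \tag{3}$$

Property 1 gives the first two assertions. If $\mu<\mu'$, the gradient of $f(\cdot,\mu')$ at $x(\mu)$ is negative, which gives the third. □

Let $\psi(t)=t-1-\ln t$. Expanding around $x^*$ yields

$$f(x)-f(x^*)=\tfrac12\|x-x^*\|_Q^2+\sum_j\psi(x_j/x_j^*). \tag{4}$$

Since $\psi(t)\ge\frac12(1-t)^2$ for $t\le1$, it follows that

$$\|x-x^*\|_Q^2+\|(e-x/x^*)_+\|^2\le2\big(f(x)-f(x^*)\big). \tag{5}$$

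We put $\kappa=1/(1-\theta)$. Note that $\kappa=1+\theta+\theta^2\kappa\le2B$.

LEMMA 2. *Let $\delta(x,\mu')\le\frac14$ and $\mu=(1-\theta)\mu'$. Then $\|(e-x/x(\mu'))_+\|^2\le\frac16$, and*

$$f(x,\mu)-f(x(\mu),\mu)\le3B,\qquad \delta(x,\mu)\le\tfrac32\sqrt{\kappa B},\qquad x\ge\tfrac12x(\mu).$$

PROOF. Let $s=(Qx+c)/\mu$. Then $xs=\kappa(e+\eta)$ with $\|\eta\|\le\frac14$, so $s>0$ and $xs-e=\kappa(\theta e+\eta)$. We bound $q$ from below by its tangent at $x$ and minimize the resulting separable function. Using $\psi(t)\le(t-1)^2/t$, we obtain

$$f(x,\mu)-f(x(\mu),\mu)\le\sum_j\psi(x_js_j)\le\tfrac43\kappa\|\theta e+\eta\|^2. \tag{6}$$

Now $\kappa\|\theta e+\eta\|^2\le2\kappa\theta^2n+\kappa/8\le9B/4$. This gives the bounds on $f$ and on $\delta=\|xs-e\|$.

For $\theta=0$ the right side of (6) is at most $\frac1{12}$, so (5) gives the first assertion. In particular $x\ge\frac12x(\mu')\ge\frac12x(\mu)$. □

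**3. Properties Far from the Central Path.** In this section $\mu=1$. Choose $\sigma\in[0,\frac12]$. From $x$ we move to $x^+=x+\alpha d$, where

$$\alpha=\arg\min\{f(x+ad):\ 0<a\le1,\ x+ad\ge\sigma x\}, \tag{7}$$

and $f=+\infty$ on the boundary. For $\sigma=0$ this is the exact linesearch on the Newton segment. For $\sigma>0$ it includes the fraction-to-the-boundary rule.

We start at an arbitrary $x^0>0$ and take such steps as long as $\lambda\ge\frac12$. Throughout, $\Gamma$ is any upper bound on $f(x^0)-f(x^*)$. A step is called *blocked* if some $p_j\le-1$, *full* if $\alpha=1$, and *damped* otherwise. We write

$$P=\max\{1,-p_1,\dots,-p_n\},\qquad z=\alpha p,\qquad \Delta f=f(x)-f(x^+).$$

LEMMA 3. *Every step satisfies*

$$\frac1{2P}\le\alpha\le\frac1P,\qquad \Delta f\ge\frac{\lambda^2}{4P},\qquad x^+\ge\frac{x}{\max\{2,16\Gamma\}}.$$

*If $p\ge0$, the step is full. If $p>-\frac12e$ and the step is damped, then*

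$$\alpha(1-\alpha)\lambda^2+\sum_j\frac{z_j^3}{1+z_j}=0. \tag{8}$$

PROOF. The convex function $\phi(a)=f(x+ad)$ has derivative

$$\phi'(a)=-\lambda^2+a\|d\|_Q^2+\sum_j\frac{ap_j^2}{1+ap_j}=-(1-a)\lambda^2-\sum_j\frac{a^2p_j^3}{1+ap_j}.$$

The second expression gives the last two assertions. The inequality $\alpha\le1/P$ is clear. Every $a\in(0,1/(2P)]$ is admissible in (7) and has $\phi'(a)\le-(1-2a)\lambda^2$. So $\alpha\ge1/(2P)$, and integration gives the bound on $\Delta f$.

Finally, $\phi'(\alpha)\le0$ implies $\sum_jz_j^2/(1+z_j)\le\alpha\lambda^2\le4\Gamma$. Hence $1/(1+z_j)\le16\Gamma$ whenever $z_j\le-\frac12$. □

Since $P\le2\lambda$, each step has $\Delta f\ge\lambda/8\ge\frac1{16}$, and the sequence is finite. We assume it contains at least one step, so that $\frac12\le\lambda_0\le8\Gamma$.

The next lemma is the basis of the analysis.

LEMMA 4. *Every step satisfies*

$$g^+=(1-\alpha)g-\frac{z^2}{x^+},\qquad d^+\ge(1-\alpha)d.$$

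PROOF. The identity follows by inserting $Qd=-g-p/x$ into $g^+=g+\alpha Qd+1/x-1/x^+$. It implies

$$H^+\big(d^+-(1-\alpha)d\big)=\frac{z^2}{x^+}+(1-\alpha)\Big(\frac1{x^2}-\frac1{(x^+)^2}\Big)d.$$

The bracketed difference has the sign of $d$ in each coordinate. So the right side is nonnegative, and Property 1 applies. □

For the iterates $x^k$, define

$$t_k=\prod_{i<k}(1-\alpha_i),\qquad J_k=\{j:d_j^k<0\}.$$

Lemma 4 shows that

$$g^k\le t_kg^0,\qquad J_{k+1}\subseteq J_k. \tag{9}$$

After a full step we have $t_k=0$, $g^k\le0$ and $J_k=\emptyset$. All later steps are then full.

LEMMA 5. *There are vectors $u^k\ge0$ such that*

$$t_ku^k\ge(d^k)_-,\qquad H_ku^k\le(g^0)_+,\qquad \|u^k\|_{H_k}\le\lambda_0. \tag{10}$$

*Moreover,*

$$\sum_{k\ \mathrm{blocked}}(P_k/t_k)^2\le\tfrac43\lambda_0^2. \tag{11}$$

PROOF. Let $u^k$ attain the maximum in

$$\Theta_k=\max\{2u^Tg^0-u^TH_ku:\ u_j=0\text{ for }j\notin J_k\}.$$

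Then $H_ku^k=g^0$ on $J_k$, $\Theta_k=\|u^k\|_{H_k}^2$, and $\Theta_0\le\lambda_0^2$. If $J_k$ is empty, then $u^k=0$ and (10) is trivial. Otherwise $t_k>0$. On $J_k$ the vector $(d^k)_+$ vanishes, so there we have

$$H_k(d^k)_-=g^k+H_k(d^k)_+\le g^k\le t_kg^0.$$

Property 1, for the index set $J_k$, gives $t_ku^k\ge(d^k)_-\ge0$. It follows that $H_ku^k\le0$ outside $J_k$, which proves the second inequality in (10).

Step $k$ increases the diagonal entries of $H$ indexed by $J_k$, and $J_{k+1}\subseteq J_k$. Hence $\Theta_{k+1}\le\Theta_k$, which proves the third inequality.

Suppose step $k$ is blocked, and let $p_j^k=-P_k$. By Lemma 3 the coordinate $x_j=x_j^k$ is at least halved, so $H_{jj}$ grows by at least $3/x_j^2$. For every $u$ supported on $J_k$,

$$\begin{aligned}2u^Tg^0-u^TH_{k+1}u&\le\Theta_k-\|u-u^k\|_{H_k}^2-\frac{3u_j^2}{x_j^2}\\&\le\Theta_k-\frac{(u_j-u_j^k)^2+3u_j^2}{x_j^2}\le\Theta_k-\frac34\Big(\frac{u_j^k}{x_j}\Big)^2.\end{aligned}$$

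Since $u_j^k/x_j\ge P_k/t_k$, we get $\Theta_{k+1}\le\Theta_k-\frac34(P_k/t_k)^2$. Summation gives (11). □

We now count the three kinds of steps.

LEMMA 6. *At most $1+5\Gamma^{1/3}$ steps are blocked.*

PROOF. Suppose $N\ge2$ steps are blocked. In this proof we index only these steps, by $i=1,\dots,N$. Put

$$E_i=t_i^2\sum_{l\ge i}(P_l/t_l)^2.$$

Since $t_i$ decreases, $E_i\ge P_i^2+E_{i+1}$. Each step reduces $t$ by $\alpha t$, so $\sum_{l\ge i}t_l/P_l\le2\sum_{l\ge i}\alpha_lt_l\le2t_i$. By (2),

$$(N-i+1)^3\le4E_i. \tag{12}$$

The starting point in Lemma 5 was arbitrary. Starting at the $i$th blocked step gives $E_i\le\frac43\lambda_i^2$, and then Lemma 3 gives $\Delta f_i\ge3E_i/(16P_i)$. Consequently, for $i<N$,

$$(\Delta f_i)^{-2}\le\frac{256}9\,\frac{E_i-E_{i+1}}{E_i^2}\le\frac{256}9\Big(\frac1{E_{i+1}}-\frac1{E_i}\Big).$$

We sum up to $M=\lfloor N/2\rfloor$ and use (2), (12) and $\sum_i\Delta f_i\le\Gamma$. The result is

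$$M^3(N-M)^3\le\tfrac{1024}9\Gamma^2.$$

As $M(N-M)\ge(N^2-1)/4$, we find $N^2\le1+20\Gamma^{2/3}$. □

LEMMA 7. *At most $7+\log_2\Gamma$ steps are damped.*

PROOF. By (10), $\|(p^k)_-\|\le t_k\lambda_0$. A damped step has $P=1$, so it at least halves $t_k$. After $\lceil\log_24\lambda_0\rceil$ damped steps we therefore have $\|p_-\|\le\frac14$. Since $\lambda_0\le8\Gamma$, it suffices to show that one further damped step ends the sequence.

For such a step, (8) gives

$$\alpha(1-\alpha)\lambda^2+\sum_{z_j>0}\frac{z_j^3}{1+z_j}=\sum_{z_j<0}\frac{|z_j|^3}{1+z_j}\le\frac1{48}.$$

Both $\alpha$ and $\lambda$ are at least $\frac12$, so $(1-\alpha)\lambda\le\frac1{12}$. Also $z\le\frac13e$, and $\|z^2\|^2\le\frac1{108}+\frac1{256}<\frac1{64}$. We have $H^+\succeq\frac9{16}H$ and $H^+\succeq(X^+)^{-2}$. Hence Lemma 4 yields

$$\lambda^+\le\tfrac43(1-\alpha)\lambda+\|z^2\|\le\tfrac19+\tfrac18<\tfrac12.\qquad\square$$

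For the full steps we use the potential

$$W(x):=g^T(x-x^*)=\|x-x^*\|_Q^2+\sum_j\frac{x_j^*}{x_j}\Big(1-\frac{x_j}{x_j^*}\Big)^2. \tag{13}$$

By convexity, $W(x)\ge f(x)-f(x^*)$.

LEMMA 8. *Suppose an iterate has $g\le0$ and $W\le\omega\Gamma$, where $\omega\ge2$. Then $O(\Gamma^{1/3}\ln^{2/3}\omega)$ steps remain. Each of them satisfies $W\ge\frac14$ and*

$$W^+\le\Big(1-\frac1{2+\|p\|_\infty}\Big)W. \tag{14}$$

PROOF. All remaining steps are full. Let $a=x^*/x-e$ and $b=a^2/(e+a)$. Lemma 1 gives $0\le p\le a$. By (3) and Lemma 4,

$$W=\lambda^2+p^Tb\ge\sum_jp_j(p_j+b_j),\qquad W^+=\sum_j\frac{p_j^2(a_j-p_j)}{1+p_j}.$$

In particular $W\ge\frac14$. Put $\beta_j=1-(1+p_j)^{-2}$. The arithmetic–geometric mean inequality gives

$$b_j-\beta_ja_j=\frac{1+a_j}{(1+p_j)^2}+\frac1{1+a_j}-2+\beta_j\ge-\frac{p_j^2}{(1+p_j)^2}\ge-p_j.$$

Therefore

$$\frac{p_ja_j}{1+p_j}=\frac{1+p_j}{2+p_j}\,\beta_ja_j\le\frac{1+p_j}{2+p_j}\,(p_j+b_j).$$

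Multiplying by $p_j$ and summing proves (14).

Since $2+\|p\|_\infty\le5\lambda$, each step lowers $\ln W$ by at least $1/(5\lambda)$. Suppose $N+1$ steps start with $U'\le W\le U$. Over the first $N$ of them,

$$\sum\lambda^{-1}\le5\ln(U/U'),\qquad \sum\lambda^2\le4\min\{\Gamma,U\},$$

where the second bound uses Lemma 3. By (2),

$$N\le5\min\{\Gamma,U\}^{1/3}\ln^{2/3}(U/U').$$

Apply this to the interval $[\Gamma,\omega\Gamma]$, and to the intervals $[2^{-i-1}\Gamma,2^{-i}\Gamma]$ with $i\ge0$ and $2^{-i}\Gamma\ge\frac14$. The latter contribute a geometric sum of order $\Gamma^{1/3}$. □

It remains to bound $W$ when the full steps begin. For this we show that the earlier steps cannot drive a coordinate too far below the center.

LEMMA 9. *Suppose $x^0\ge\frac12x^*$. Put $A=5\delta_0\sqrt\Gamma$ and $R=4(1+A)\max\{2,16\Gamma\}$. Then every iterate satisfies $x\ge x^*/R$. Every iterate with $g\le0$ satisfies $W\le2R\Gamma$ and, if $\sigma>0$, also $W\le(4\Gamma+2A)/\sigma$.*

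PROOF. At $x=x^k$, let $r=x^*/x$ and $\xi=(x^*-x)_+$. By (5) and Property 2, both $\|\xi\|_Q$ and $\|\xi/x^*\|$ are at most $\sqrt{2\Gamma}$. Multiplying the second inequality of (10) by $\xi$ gives

$$\xi^TX^{-2}u^k\le\xi^T(g^0)_+-\xi^TQu^k\le\sqrt{2\Gamma}\,(2\delta_0+\lambda_0)\le A.$$

Using the first inequality of (10) and $\alpha_kt_k=t_k-t_{k+1}$, we obtain

$$\sum_j(r_j-1)_+(z_j)_-\le(t_k-t_{k+1})A. \tag{15}$$

If $r_j>2+2A$, then (15) gives $z_j\ge-\frac12(t_k-t_{k+1})$. The differences $t_k-t_{k+1}$ sum to at most one, so any run of such steps multiplies $r_j$ by at most 2. Initially $r_j\le2$, and the step preceding such a run multiplies $r_j$ by at most $\max\{2,16\Gamma\}$. Thus $r_j\le R$ throughout. If $g\le0$, then $x\le x^*$, and (5) and (13) give $W\le2R\Gamma$.

Now let $\sigma>0$, and consider $V=\sum_j(r_j-2/\sigma)_+$, which is initially zero. Its $j$th term can increase only if $z_j<0$ and $r_j>2$. The increase is then at most

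$$r_j|z_j|/\sigma\le2(r_j-1)|z_j|/\sigma.$$

By (15), $V\le2A/\sigma$ throughout. For $x\le x^*$, (5) and (13) give $W\le4\Gamma/\sigma+V$. □

**4. The Algorithm.** The method below differs from that of [2] in two respects. The linesearch is (7), whereas [2] also permits $\alpha>1$. Each outer iteration ends with a full Newton step, which is optional in [2, Section 6.2]. Its direction has already been computed for the stopping test.

**Algorithm**

*Input:* a reduction parameter $0<\theta<1$; a safeguard $0\le\sigma\le\frac12$; a point $x>0$ and a value $\mu_0>0$ with $\delta(x,\mu_0)\le\frac14$; an accuracy $0<\varepsilon<n\mu_0$.

```
μ := μ0
while nμ > ε do                      (outer iteration)
    μ := (1 − θ)μ
    while λ(x, μ) ≥ 1/2 do           (inner iteration)
        x := x + αd, with α from (7)
    end
    x := x + d
end
```

A suitable input point is constructed in Section 7.1.

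**5. Convergence Analysis.** Put $\Lambda=\ln(n\mu_0/\varepsilon)$. We bound first the outer and then the inner iterations.

THEOREM 1. *Every outer iteration ends with $x>0$ and $\delta(x,\mu)\le\frac14$. The algorithm stops after at most $\lceil\Lambda/\theta\rceil$ outer iterations, with $q(x)$ within $\varepsilon$ of the optimal value.*

PROOF. The closing step has $\|p\|<\frac12$. The identity of Lemma 4, with $\alpha=1$, shows that afterwards $s=Qx+c$ satisfies $xs=\mu(e-p^2)$. Thus $\delta\le\frac14$, $s>0$ and $x^Ts\le n\mu$. By convexity, every $x'\ge0$ has $q(x')\ge q(x)-x^Ts$. The count follows from $1-\theta\le\exp(-\theta)$. □

THEOREM 2. *For every Stieltjes problem* (QP), *every $\theta\in(0,1)$ and every $\sigma\in[0,\frac12]$, the number of inner iterations in an outer iteration is*

$$O\big(\min\{B^{1/3}\ln^{2/3}2B,\ n\ln2B\}\big).$$

*If $\sigma>0$, it is also*

$$O\Big(B^{1/3}\ln^{2/3}\frac1{\sigma(1-\theta)}\Big).$$

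PROOF. By Lemma 2 we may take $\Gamma=3B$ in Section 3, and Lemma 9 applies with $A\le13\sqrt\kappa\,B$. Since $\kappa\le2B$, we have $R=O(B^{5/2})$.

Lemmas 6 and 7 bound the blocked and damped steps by $O(B^{1/3})$. After the first full step we have $g\le0$. By Lemma 9 we can then apply Lemma 8 with $\omega=2R$ and, if $\sigma>0$, with $\omega=13\sqrt\kappa/\sigma$. This proves both cube-root bounds.

For the remaining bound, note that $x^0\le2(\Gamma+1)x^*$, by (4) and $\psi(t)\ge t/2-1$. A blocked step at least halves a coordinate which, by (9), has decreased at all earlier steps. Hence at most $n\log_2(2(\Gamma+1)R)$ steps are blocked. Lemma 7 bounds the damped steps by $O(\ln2B)$.

After the first full step the coordinates increase and lie between $x^*/R$ and $x^*$. So at most $n\log_2R$ of the later steps have $\|p\|_\infty\ge1$. Each of the others multiplies $W$ by at most $\frac23$, by (14), and there are $O(\ln2B)$ of them. □

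For $\Lambda\ge1$, Theorems 1 and 2 give the following totals.

- If $\theta$ is fixed, then $O(n^{1/3}(\ln n)^{2/3}\Lambda)$ Newton steps suffice.
- If $\theta$ and $\sigma>0$ are fixed, then $O(n^{1/3}\Lambda)$ Newton steps suffice.
- If the whole reduction is made at once, with $1-\theta=\exp(-\Lambda)$, then $O(n(\Lambda+\ln n))$ Newton steps suffice.

The bound (1) gives $O(n\Lambda)$ in the first two cases, and is exponential in $\Lambda$ in the third.

**6. Lower Bounds.** We now allow any positive step lengths along the Newton direction that keep $x>0$. At the start of a blocked step we have $\delta\ge\lambda\ge\|p\|\ge1$, so the recentering is not finished.

Split the variables as $x=(w_1,\dots,w_h,y_1,\dots,y_m)$, and consider, up to an additive constant,

$$q(x)=\sum_{j=1}^h\frac{a_j}{2m}\sum_{i=1}^m(w_j-y_i+b_j)^2+\sum_{i=1}^m\Big(\frac\nu2y_i^2+\gamma y_i\Big), \tag{16}$$

with $a_j,\nu>0$. The Hessian is a Stieltjes matrix. As in [8], repetition is used to strengthen part of the barrier. When the mean $\bar y$ of the $y_i$ decreases, the variables $w_j$ approach the boundary one at a time.

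Put $s_j=w_j-\bar y+b_j$. At the center all $y_i$ have the same value $y=y(\mu)$, and

$$a_js_jw_j=\mu,\qquad \nu y+\gamma-\frac1m\sum_ja_js_j=\frac\mu y. \tag{17}$$

LEMMA 10. *Let $G$ be a set of consecutive indices in $\{1,\dots,h\}$, and let $\ell>0$. Suppose that*

$$\mu/a_j\le\ell^2,\qquad b_j\ge y(\mu)+2\ell,\qquad w_j^0\ge\ell\qquad(j\in G),$$

$$b_j-b_{j+1}\ge3\ell,\qquad w_{j+1}^0-w_j^0\ge3\ell\qquad(j,j+1\in G).$$

*Then the first $|G|$ Newton steps for $f(\cdot,\mu)$ from $x^0$ are blocked, whatever their lengths.*

PROOF. Let $j\in G$ and $\ell_j^2=\mu/a_j$, and let $\bar d$ be the mean of the $y$-components of $d$. The Newton equation for $w_j$ is

$$s_j+d_j-\bar d=\ell_j^2(1-p_j)/w_j. \tag{18}$$

Lemma 1 gives $\bar y+\bar d\le y(\mu)$. Hence

$$w_j(1+p_j)-\ell_j^2(1-p_j)/w_j=\bar y+\bar d-b_j\le-2\ell.$$

This implies $p_j<1$. If $w_j\ge\ell$, it also implies $p_j\le-1$, so that the step is blocked and $\alpha<1$.

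As long as all steps are blocked, define $t_k\in(0,1]$ as before, and put $\rho_j=s_j-t_ks_j^0$ at the $k$th iterate. Initially $\rho_j=0$, and by (18),

$$\rho_j^+=(1-\alpha)\rho_j+\alpha\ell_j^2(1-p_j)/w_j.$$

Induction yields

$$0\le\rho_j^+\le\ell_j^2(1-\alpha p_j)/w_j\le\ell_j^2/w_j^+. \tag{19}$$

Now consider the numbers

$$v_j:=w_j-\rho_j=\bar y-t_k\bar y^0-(1-t_k)b_j+t_kw_j^0\qquad(j\in G).$$

By hypothesis they are at least $3\ell$ apart at every iterate. Call $j$ *open* if $v_j\ge\ell$. Initially all indices in $G$ are open.

If $j$ is open, then $w_j\ge\ell$, so the next step is blocked. By (19) and $\alpha p_j>-1$, we then have $v_j^+>-\rho_j^+>-2\ell$. An index that ceases to be open therefore has $v_j^+\in(-2\ell,\ell)$. This can happen to at most one index per step, which proves the lemma. □

The first application shows that Theorem 2 is sharp for every $\theta$, up to factors logarithmic in $B$.

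THEOREM 3. *For all $n\ge2$ and $\theta\in(0,1)$ there is a Stieltjes problem* (QP) *such that, starting from $x(\kappa)$ and reducing $\mu$ from $\kappa$ to $1$, the first*

$$K=\Big\lfloor\min\Big\{\frac n2,\ \frac1{11}\Big(\frac{\theta^2n}{1-\theta}\Big)^{1/3}\Big\}\Big\rfloor$$

*Newton steps are blocked, whatever their lengths.*

PROOF. Assume $K\ge1$, and put $Z=8K$ and $Y=4Z/\theta$. In (16) take

$$h=K,\quad m=n-K,\quad a_j=1,\quad b_j=Y-6j,\quad \nu=\kappa/Y^2,\quad \gamma=0.$$

We verify Lemma 10 with $\mu=\ell=1$ and $G=\{1,\dots,K\}$. By (17), $y(\kappa)\ge Y$, and

$$w_j^0=\tfrac12\Big(\zeta_j+\sqrt{\zeta_j^2+4\kappa}\Big),\qquad \zeta_j=y(\kappa)-b_j\ge6.$$

Hence $w_j^0\ge6$ and $w_{j+1}^0-w_j^0\ge3$.

It remains to show that $y=y(1)$ is at most $Y-Z$, since $Y-Z\le b_K-2$. Suppose $y>Y-Z=(1-\theta/4)Y$. At this center $s_jw_j=1$, so $s_j\le1+(b_j-y)_+\le Z$. Then (17) gives

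$$\frac{KZ}m\ge\nu y-\frac1y>\frac\kappa Y\cdot\frac{(1-\theta/4)^2-(1-\theta)}{1-\theta/4}\ge\frac{\kappa\theta^2}{8Z}.$$

Thus $512K^3>m\kappa\theta^2\ge n\kappa\theta^2/2$, contrary to the choice of $K$. □

The second application gives a single problem that is difficult over a long part of the path.

THEOREM 4. *Let $1\le T\le n^{2/3}$. There is a Stieltjes problem* (QP), *with coefficients at most $n\exp(2T)$ in absolute value, that has the following property. Let*

$$\exp(-T)\le\mu'\le\tfrac12,\qquad \delta(x^0,\mu')\le\tfrac14,\qquad 0<\theta<1.$$

*Then every sequence of Newton steps from $x^0$ for $\mu=(1-\theta)\mu'$ begins with at least $\theta n^{1/3}/24-3$ blocked steps.*

PROOF. Put $K=n^{1/3}/12$. We may assume $K>6$, since otherwise there is nothing to prove. In (16) take $h=\lceil3KT\rceil\le4KT\le n/3$, $m=n-h$, and

$$b_j=\exp(-j/K),\qquad a_j=\frac m{K\sqrt{b_j}},\qquad \nu=1,\qquad \gamma=\frac1m\sum_ja_jb_j.$$

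The bound on the coefficients follows from $b_j\ge\exp(-4T)$. The linear part of $q$ is $\sum_ja_jb_jw_j$, so $c\ge0$. Let $Y=y(\mu')$. We claim that

$$Y\le1,\qquad \mu'\le7Y^{3/2},\qquad y(\mu)\le Y\exp(-\theta/2). \tag{20}$$

At $x(\mu')$ we have $mY^2\le x^T(Qx+c)=n\mu'\le m$, which is the first claim. At the same point $Y-w_j<\min\{Y,b_j\}$. So (17) gives

$$\frac{\mu'}Y=Y+\sum_j\frac{a_j}m(Y-w_j)\le Y+\frac{\sqrt Y}K\sum_j\exp\Big(-\tfrac12\Big|\ln\frac{b_j}Y\Big|\Big)\le7\sqrt Y.$$

Here the last sum is bounded by two geometric series, with total at most $2(2K+1)\le6K$. For the third claim, the gradient of $f(\cdot,\mu')$ at $\sqrt\kappa\,x(\mu)$ equals $(1-\sqrt\kappa)c/\mu'\le0$. Lemma 1 gives $\sqrt\kappa\,x(\mu)\le x(\mu')$, and (20) follows.

Let $G$ consist of the integers $j$ with

$$1-K\ln Y\le j\le\tfrac12\theta K-1-K\ln Y.$$

Then $|G|\ge\theta K/2-3$. By (20), $0\le-\ln Y\le\frac23(T+\ln7)$, so $G\subseteq\{1,\dots,h\}$.

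Put $\ell=Y/(10K)$. The numbers $Y$, $Y\exp(-\theta/2)$ and $b_j$ for $j\in G$ are all at least $0.6Y$. If $G$ is nonempty, their logarithms are at least $1/K$ apart. So the numbers themselves are at least $6\ell$ apart, and with (20) this gives the conditions of Lemma 10 on $b$. For $j\in G$ we also have

$$\frac\mu{a_j}\le\frac{\mu'}{a_j}\le\frac{14KY^2}n\le\ell^2.$$

It remains to check the conditions on $w^0$. Lemma 2 and the Cauchy–Schwarz inequality give $\bar y^0\ge Y-Y/\sqrt{6m}\ge Y-\ell$. Since $\delta(x^0,\mu')\le\frac14$, we have $0<s_j^0w_j^0\le\frac54\ell^2$ for $j\in G$. Hence

$$w_j^0=\bar y^0-b_j+s_j^0\ge5\ell,\qquad 0<s_j^0\le\ell/4.$$

It follows that $w_{j+1}^0-w_j^0\ge3\ell$ whenever $j,j+1\in G$. Lemma 10 completes the proof. □

Consider any method that reduces $\mu$ on this problem from $\frac12$ to $\exp(-T)$, with reduction parameters $\theta_i\le\bar\theta$ for a fixed $\bar\theta<1$. Suppose it starts with $\delta\le\frac14$ and restores this condition after each reduction by one or more steps along Newton directions. Since $\max\{1,a-3\}\ge a/4$, the number of steps is at least

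$$\frac{n^{1/3}}{96}\sum_i\theta_i\ge\frac{1-\bar\theta}{96}\,n^{1/3}(T-\ln2).$$

In particular, for fixed $\theta$ and fixed $\sigma>0$, the worst-case number of Newton steps of the algorithm on Stieltjes problems is $\Theta(n^{1/3}\Lambda)$ throughout the range $1\le\Lambda\le n^{2/3}$.

**7. Concluding Remarks**

*7.1. Finding an Initial Point.* Choose $\mu_0>0$ with $\mu_0\ge c^TQ^{-1}c$, and scale so that $\mu_0=1$. A sufficiently small positive multiple $x^0$ of $e$ has $g\le0$. Both $x^0$ and $x^*$ satisfy $x^TQx+c^Tx\le n$, so their $Q$-norms are at most $1+\sqrt n$.

Let $R_0=\max_jx_j^*/x_j^0$. By (4), (5) and (13), Lemma 8 applies with $\Gamma=n(8+\ln R_0)$ and $\omega=2R_0$. Hence $O(n^{1/3}\ln2R_0)$ full Newton steps produce a valid input for the algorithm.

*7.2. The Role of the Linesearch.* The analysis of [2] uses only the decrease obtained with the step length $1/(1+\lambda)$. This step length cannot give Theorem 2. For $Q=I$ and $c=0$ the centers are $\sqrt\mu\,e$. Starting from one of them, such steps change every coordinate by a relative amount less than $1/\sqrt n$. A fixed reduction then takes $\Omega(\sqrt n)$ steps. On Stieltjes problems the linesearch thus improves the worst case by a power of $n$.

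*7.3. Comparison with Vladu's Results.* The predictor of [16, Algorithm 2] is a feasible full Newton step from a center toward the next one. On the problem of Theorem 4, and in the range of $\mu'$ stated there, this forces $\theta\le72n^{-1/3}$. That method therefore needs $\Omega(n^{1/3}T)$ iterations, and the exponent in [16, Theorem 2] cannot be lowered for it. Our Theorem 2 shows that the same exponent is attained with a fixed reduction factor and no control of proximity during the inner iterations.

*7.4. Limits of the Analysis.* The upper bounds rest on Lemma 4. They do not cover general equality constraints, upper bounds on the variables, positive off-diagonal entries of $Q$, or step lengths greater than one. We do not know whether the factor $\ln^{2/3}n$ is needed when $\sigma=0$. The lower bounds allow every positive step length, including the unrestricted linesearch of [2], but they concern only primal Newton directions for the logarithmic barrier.
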